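# A Short Proof of the Consistency of Greedy Kernel Change-Point Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the consistency theorem of Truong, Oudre and Vayatis for their greedy kernel change-point detection algorithm. The signal has $T$ samples in a Hilbert space. Its mean is piecewise constant with fixed change-point fractions, and its noise is independent, centered and bounded. The theorem states that, if the number of iterations does not exceed the number of changes, then with high probability each estimated fraction is within $\mathcal O(\sqrt{\ln T/T})$ of a true one. A short and elementary proof is presented. It compares the cumulative sum of the residual with its chords, and it needs neither an induction on the iterations nor a study of the noiseless criterion. Under the same assumptions, the same argument gives the faster rate $\ln T/T$, with an explicit constant.**

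***Index Terms*—Change-point detection, consistency, greedy algorithms, kernel methods.**

## I. Introduction

Many recorded signals pass through a succession of regimes, and locating the transitions is often the first step of their analysis. Kernel methods do this without a parametric model: they map the samples to a Hilbert space, where changes of distribution become changes of mean [2], [3]. The resulting least squares problem can be solved exactly by dynamic programming, which is costly on long signals.

The algorithm `gkCPD` of Truong, Oudre and Vayatis [1] is a cheaper alternative. It selects one change-point at a time and projects the selected changes out of the signal. Its consistency [1, Theorem 1] is not obvious, because each iteration fits a single change to a residual that contains several, together with the errors of all earlier iterations. We show that these earlier errors never need to be tracked.

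### A. Problem Formulation

Let $\mathcal H$ be a separable real Hilbert space with norm $\|\cdot\|$. In kernel change-point detection, $\mathcal H$ is the reproducing kernel Hilbert space and $y_t$ is the image of the $t$-th sample. The model of [1] is

$$y_t=u_t+\varepsilon_t\qquad(t=1,\dots,T),\tag{1}$$

where $\varepsilon$ is a noise and $u$ is deterministic and piecewise constant. The indexes $t$ such that $u_{t+1}\ne u_t$ form the set $\mathcal T^\star=\{t_1^\star<\dots<t_{K^\star}^\star\}$, with $K^\star\ge1$. We put $t_0^\star:=0$ and $t_{K^\star+1}^\star:=T$. The error of a set of estimates $\widehat{\mathcal T}$ is measured by

$$d(\mathcal T^\star|\widehat{\mathcal T}):=\max_{\hat t\in\widehat{\mathcal T}}\ \min_{t^\star\in\mathcal T^\star}|\hat t-t^\star|.$$

For any signal $v$, the average of $v_{a+1},\dots,v_b$ is written $\bar v_{a..b}$.

### B. Related Work

The closest work is [1], which gives the rate $\sqrt{\ln T/T}$ and notes that it is slower than that of exact methods. For exact penalized segmentation with a bounded kernel, Garreau and Arlot [4] obtain the rate $\ln T/T$. The main text of [1] contains no proof of its theorem. We did not have access to its supplementary material, so we cannot compare the two arguments line by line. We know of no other proof for `gkCPD`.

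The best understood greedy method is binary segmentation [5]. Venkatraman [6] showed that the noiseless cumulative sum (CUSUM) statistic peaks at a true change-point. Fryzlewicz [7] and Wang, Yu and Rinaldo [8] give logarithmic localization errors for binary segmentation or its wild variant, and Rice and Zhang [9] treat functional data. The usual route, followed for instance in [8], has three parts. The decay of the noiseless statistic around its peak is quantified, this decay is compared with the noise, and an induction ensures that earlier estimates are accurate enough to continue.

Several ingredients of our proof come from the literature. Lemma 3 below is a quantitative and noisy counterpart of Venkatraman's observation. Working on one event that controls the noise on all intervals is standard [7], [8], and so is the use of the bounded differences inequality [10] for kernel means [11]. The algorithm is an orthogonal matching pursuit on normalized step functions, a dictionary also used in [12]. Bounding the score of a wrong atom by the scores of correct ones is the idea behind Tropp's exact recovery condition [13]. The convex geometry of partial sums is exploited, for computational purposes, in [14].

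### C. Contributions

We prove [1, Theorem 1] under its original assumptions (Section III), with the rate improved to $\ln T/T$. The proof (Section IV) uses one external result, the bounded differences inequality. The rest is a single chord inequality, applied once at a missed change-point and once at the new estimate. Two features keep the argument short.

- The earlier estimates are treated as an *arbitrary* set of fewer than $K^\star$ points. This removes the induction and any condition that $T$ be large.
- Convexity is applied directly to the *observed* statistic. This removes the study of the noiseless one, and it is also the source of the faster rate.

Two by-products, which the proof does not need, are given in Section V.

## II. The Greedy Approach

### A. Iterations of `gkCPD`

For $\mathcal T\subset\{1,\dots,T-1\}$, let $P_{\mathcal T}y$ be the signal obtained by replacing $y$ with its average on each segment delimited by $\mathcal T\cup\{0,T\}$. The algorithm starts from $\mathcal T=\emptyset$. Each iteration forms the residual $r:=y-P_{\mathcal T}y$ and adds to $\mathcal T$ an index $\hat t$ that minimizes

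$$\sum_{s\le t}\|r_s-\bar r_{0..t}\|^2+\sum_{s>t}\|r_s-\bar r_{t..T}\|^2\tag{2}$$

over $0<t<T$. Ties may be broken in any way. (In [1], the first iteration uses $y$ in place of $r$. This is equivalent, since (2) ignores additive constants.) The set obtained after $k$ iterations is denoted $\widehat{\mathcal T}^{(k)}$.

### B. Cumulative Sum Form

Let $R(t):=\sum_{s\le t}r_s$. The residual sums to zero on each segment, so

$$R(s)=0\quad\text{for all } s\in\mathcal T\cup\{0,T\}.\tag{3}$$

In particular $\sum_{s>t}r_s=-R(t)$, and (2) equals $\sum_s\|r_s\|^2-T\|R(t)\|^2/(t(T-t))$. Hence, as in [1], $\hat t$ maximizes the *score* $\|R(t)\|/\sqrt{t(T-t)}$. If $m$ denotes the maximal score, then

$$\|R(s)\|^2\le m^2s(T-s)\quad(0\le s\le T),\qquad\text{with equality at } s=\hat t.\tag{4}$$

## III. Theoretical Analysis

*1) Technical Assumptions:* The two assumptions are those of [1].

*Assumption 1:* There are fractions $0<\tau_1^\star<\dots<\tau_{K^\star}^\star<1$ and vectors $\delta_0^\star,\dots,\delta_{K^\star}^\star\in\mathcal H$, none depending on $T$, such that

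$$u_t=\delta_0^\star+\sum_{j=1}^{K^\star}\delta_j^\star\,\mathbb 1(t/T>\tau_j^\star).$$

*Assumption 2:* The $\varepsilon_t$ are independent and centered, and $\|\varepsilon_t\|\le M_\varepsilon$ almost surely for a constant $M_\varepsilon>0$.

With $\tau_0^\star:=0$ and $\tau_{K^\star+1}^\star:=1$, define

$$\delta:=\min_{1\le j\le K^\star}\|\delta_j^\star\|,\qquad \Delta:=\frac12\min_{0\le j\le K^\star}(\tau_{j+1}^\star-\tau_j^\star).$$

Since $u$ has $K^\star$ change-points, $\delta>0$ and the indexes $t_j^\star=\lfloor T\tau_j^\star\rfloor$ are distinct. Each gap $t_{j+1}^\star-t_j^\star$ is thus at least $1$ and at least $2\Delta T-1$. Averaging these two bounds gives

$$t_{j+1}^\star-t_j^\star\ge\Delta T\qquad(0\le j\le K^\star).\tag{5}$$

*2) Main Result:* For $\alpha\in(0,1)$, put

$$\Lambda:=2\ln T+\ln(1/\alpha),\qquad C:=\frac{40M_\varepsilon}{\delta\Delta^2}.$$

*Theorem 1:* Let $y$ follow model (1) under Assumptions 1 and 2. For every $\alpha\in(0,1)$, there is an event of probability at least $1-\alpha$ on which, for all $1\le k\le K^\star$,

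$$\frac1T\,d(\mathcal T^\star|\widehat{\mathcal T}^{(k)})\ \le\ \min\Big\{1,\ C^2\frac{\Lambda}{T}\Big\}\ \le\ C\sqrt{\frac{2\ln T+\ln(1/\alpha)}{T}}.\tag{6}$$

The outer inequality is [1, Theorem 1], whose case $\alpha\ge1$ is vacuous. As required there, $C$ depends only on the fractions, the jumps and the noise bound. The middle term is the improved rate.

Rounding can merge two of the indexes $\lfloor T\tau_j^\star\rfloor$ only if $2\Delta T<1$. Model (1) excludes this case. If it is allowed, (6) holds there trivially once $C$ is increased to at least $(2\Delta)^{-1/2}$.

## IV. Proof of the Main Result

### A. Control of the Noise

The bounded differences inequality [10] reads as follows. If $g$ is a function of $n$ independent variables that moves by at most $c$ when one of them is changed, then $\mathbb P(g>\mathbb Eg+x)\le\exp(-2x^2/(nc^2))$ for $x>0$.

Apply it to $g=\|\varepsilon_{a+1}+\dots+\varepsilon_b\|$, with $n=b-a$ and $c=2M_\varepsilon$. The terms are independent and centered, so $\mathbb Eg\le(\mathbb Eg^2)^{1/2}\le M_\varepsilon\sqrt n$. Therefore $g>M_\varepsilon\sqrt n\,(1+\sqrt{2\Lambda})$ has probability at most $e^{-\Lambda}=\alpha/T^2$. There are at most $T^2$ pairs $(a,b)$, and $\sqrt{2\Lambda}\ge1$ because $T\ge2$. Hence, with probability at least $1-\alpha$,

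$$\|\bar\varepsilon_{a..b}\|\le\frac{\lambda}{\sqrt{b-a}}\quad\text{for all }0\le a<b\le T,\tag{7}$$

where $\lambda:=M_\varepsilon\sqrt{8\Lambda}$.

The rest of the proof is deterministic. Assume (7), fix any set $\mathcal T\subset\{1,\dots,T-1\}$, and let $R$, $m$ and $\hat t$ be as in Section II. Let $\rho\le T$ be the distance from $\hat t$ to $\mathcal T^\star$.

### B. A Chord Inequality

For integers $0\le p<t<q\le T$, define

$$A:=\frac{(q-t)R(p)+(t-p)R(q)}{q-p},\qquad \frac1w:=\frac1{t-p}+\frac1{q-t}.$$

Thus $A$ is the value at $t$ of the chord of $R$ over $[p,q]$.

*Lemma 1:* If the open interval $(p,q)$ contains no point of $\mathcal T$, and no point of $\mathcal T^\star$ except possibly $t$, then

$$\big\|R(t)-A-w\,(u_t-u_{t+1})\big\|\le\lambda\sqrt{2w}.$$

*Proof:* The signal $P_{\mathcal T}y$ is constant on $\{p+1,\dots,q\}$, so it cancels from the difference of the two slopes of $R$:

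$$R(t)-A=w\left(\frac{R(t)-R(p)}{t-p}-\frac{R(q)-R(t)}{q-t}\right)=w\,(\bar y_{p..t}-\bar y_{t..q}).$$

Here $\bar u_{p..t}=u_t$ and $\bar u_{t..q}=u_{t+1}$. By (7), the noise contributes at most $w\lambda\big((t-p)^{-1/2}+(q-t)^{-1/2}\big)\le\lambda\sqrt{2w}$. ∎

### C. A Missed Change Makes the Score Large

*Lemma 2:* If $|\mathcal T|<K^\star$, then $\ \delta\le 4m/\Delta+\lambda\sqrt{8/(\Delta T)}$.

*Proof:* Let $h:=\lceil\Delta T/2\rceil$. By (5), the $K^\star$ windows $\{s\in\mathbb Z:|s-t_j^\star|<h\}$ are disjoint, and $h$ is at most the length of any true segment. Some window, centered at $t=t_j^\star$ say, contains no point of $\mathcal T$. Apply Lemma 1 with $p=t-h$ and $q=t+h$, so that $w=h/2$. Since $\|R(s)\|\le mT/2$ for all $s$ by (4),

$$\frac{h\delta}{2}-\lambda\sqrt h\ \le\ \|R(t)-A\|\ \le\ mT.$$

Divide by $h/2$ and use $h\ge\Delta T/2$. ∎

### D. A Large Score Makes the Error Small

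*Lemma 3:* For any $\mathcal T$, $\ m\sqrt\rho\le\sqrt8\,\lambda/\Delta$.

*Proof:* Write $t=\hat t$. We may assume $m>0$ and $\rho>0$. Then $t\notin\mathcal T$ by (3) and (4), and $t\notin\mathcal T^\star$. Let $a<t<b$ be the nearest points to $t$ on either side in $\mathcal T^\star\cup\{0,T\}$, and let $p<t<q$ be the nearest ones in $\mathcal T\cup\{a,b\}$. Put $D:=(t-a)(b-t)$. Since $[p,q]\subset[a,b]$, we have $w\le D/(b-a)$. Since $u_t=u_{t+1}$, Lemma 1 gives

$$\|R(t)-A\|\le\lambda\sqrt{2D/(b-a)}.\tag{8}$$

The function

$$\ell(s):=s(T-s)-(s-a)(b-s)$$

is affine, and it is nonnegative on $[a,b]$. The inequality $\|R(s)\|^2\le m^2\ell(s)$ holds at $s=a$ and $s=b$ by (4). It also holds on $\mathcal T\cap[a,b]$, where $R$ vanishes. So it holds at $p$ and $q$, and the convexity of $\|\cdot\|^2$ yields

$$\|A\|^2\le m^2\ell(t)=\|R(t)\|^2-m^2D.$$

Together with (4) and (8), this gives

$$m^2D\le\|R(t)\|^2-\|A\|^2\le2\|R(t)\|\,\|R(t)-A\|\le2m\lambda\sqrt{\frac{2D\,t(T-t)}{b-a}}.$$

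After squaring and dividing by $m^2D\,t(T-t)$,

$$m^2\cdot\frac{t-a}{t}\cdot\frac{b-t}{T-t}\le\frac{8\lambda^2}{b-a}.$$

Each fraction on the left is at least $\rho/T$: either it equals $1$ (when $a=0$, respectively $b=T$), or its numerator is a distance to a true change-point. The larger of the two is at least $(b-a)/T$, because the numerators sum to $b-a$ and the denominators to $T$. Hence $m^2\rho\le8\lambda^2T^2/(b-a)^2$, and (5) concludes. ∎

### E. End of the Proof

Let $|\mathcal T|<K^\star$. Multiply the bound of Lemma 2 by $\sqrt\rho$, then use Lemma 3, $\rho\le T$ and $\Delta\le1$:

$$\delta\sqrt\rho\ \le\ \frac{4\sqrt8\,\lambda}{\Delta^2}+\frac{\sqrt8\,\lambda}{\sqrt\Delta}\ \le\ \frac{5\sqrt8\,\lambda}{\Delta^2}.\tag{9}$$

With $\lambda=M_\varepsilon\sqrt{8\Lambda}$, this reads $\rho\le C^2\Lambda$. Each of the first $K^\star$ iterations starts from a set of fewer than $K^\star$ points, so the bound applies to all of their estimates. This is the first inequality in (6). The second is $\min\{1,x\}\le\sqrt x$, and Theorem 1 is proved. ∎

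## V. Discussion

### A. Recovery of Every Change-Point

Like [1, Theorem 1], our theorem says that every estimate is near a true change-point. For large $T$, the converse also holds after $K^\star$ iterations. Let $B:=2M_\varepsilon+\sum_{j=1}^{K^\star}\|\delta_j^\star\|$ and $\eta:=C^2\Lambda$.

*Corollary 1:* In the setting of Theorem 1, suppose that $\eta<\delta\Delta^2T/(20B)$. With probability at least $1-\alpha$, the first $K^\star$ estimates are distinct, and the $j$-th smallest is within $\eta$ of $t_j^\star$ for every $j$.

*Proof:* Work on the event (7) and consider one of these iterations. As $B\ge\delta$, we have $\eta<\Delta T/2$. Since $\eta=200\lambda^2/(\delta^2\Delta^4)\le T$, the last term in Lemma 2 is at most $\delta/5$, so $m\ge\delta\Delta/5$. By Theorem 1 and (5), both $\hat t$ and $T-\hat t$ are at least $\Delta T/2$. Thus (4) gives

$$\|R(\hat t)\|\ge\delta\Delta^2T/10>2B\eta.$$

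Almost surely, any two samples of $y$ differ by at most $B$, so the increments of $R$ have norm at most $B$. Because $R$ vanishes at the earlier estimates, $\hat t$ is farther than $2\eta$ from each of them. The $K^\star$ estimates are therefore within $\eta$ of $K^\star$ different change-points. This matching preserves order because $\eta<\Delta T/2$. ∎

### B. Special Case of the Linear Kernel

Inequality (9) uses the noise only through (7), and it holds for any $\lambda$ satisfying (7). This covers the Gaussian noise of the simulations in [1], which violates Assumption 2.

Keep Assumption 1, and let $\mathcal H=\mathbb R^N$ with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2I_N)$. A standard Gaussian vector $Z\in\mathbb R^N$ satisfies $\mathbb P(\|Z\|>\sqrt N+x)\le e^{-x^2/2}$ for $x>0$ [15, Theorem 5.6]. By a union bound, (7) holds with $\lambda=\sigma(\sqrt N+\sqrt{2\Lambda})$ with probability at least $1-\alpha$. On this event, for all $1\le k\le K^\star$,

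$$d(\mathcal T^\star|\widehat{\mathcal T}^{(k)})\le\frac{200\,\sigma^2(\sqrt N+\sqrt{2\Lambda})^2}{\delta^2\Delta^4}.$$

## VI. Conclusion

The consistency of `gkCPD` follows from two comparisons between the cumulative residual and its chords. A missed change forces a large score, and a large score can only be attained near a true change. For fixed change-point fractions and independent, centered, bounded noise, this gives the rate $\ln T/T$ over the first $K^\star$ iterations. The dependence on the spacing $\Delta$ has not been optimized. As in [1, Theorem 1], nothing is asserted about later iterations or data-driven stopping rules.
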